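# When Does Generalized Cross Validation Find the Dominant Pole? Hyperparameter Limits for Regularized Identification of Rational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what generalized cross validation (GCV) estimates when it tunes the TC or DC kernel for a stable rational system with an infinite impulse response. We assume white Gaussian noise, a well-conditioned input, a moderately growing model order and, for the DC kernel, a system order of at least two. Each kernel has one pole. We show that the tuned kernel pole has a deterministic limit in probability if and only if the ratio of consecutive impulse response coefficients has a limit (a positive one for TC). The two limits then coincide. We also find the exact first-order squared error. For the DC kernel it is governed by $\max\{|\lambda_1|^2,|\lambda_2|\}$, where $\lambda_1,\lambda_2$ are the two poles of largest modulus. If $|\lambda_2|\le|\lambda_1|^2$, the squared error of empirical Bayes with this kernel is asymptotically at least twice that of GCV.

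*Keywords:* Regularized system identification, Generalized cross-validation, Empirical Bayes, Dominant pole, Asymptotic analysis

## 1. INTRODUCTION

Kernel-based regularization (Pillonetto and De Nicolao, 2010; Chen et al., 2012) is now a standard way of estimating impulse responses. The user first picks a kernel family, often the tuned-correlated (TC) or diagonal correlated (DC) kernel. Its hyperparameter is then tuned by empirical Bayes (EB), Stein's unbiased risk estimator (SURE) or generalized cross validation (GCV).

The asymptotic theory of the tuning step mostly concerns finite impulse response (FIR) systems of fixed order. There, Mu et al. (2018a,b) showed that GCV and SURE converge to the hyperparameter that is asymptotically best in mean squared error (MSE), whereas EB generally does not. Later work treats other forms of cross validation (Mu et al., 2021), limit distributions (Ju et al., 2023) and second-order errors (Ju et al., 2025). At fixed order, all these estimators have the same first-order error as least squares. In growing dimension, Li (1986) and Bellec and Yang (2019) compare tuned estimators with an oracle, but they do not relate the hyperparameter to a dynamic system.

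Such a relation is widely expected. Aravkin et al. (2013) describe the TC decay parameter as corresponding to the dominant pole. Zorzi and Chiuso (2017) discuss the condition that it exceed the squared modulus of that pole. To our knowledge, it has not been determined what GCV selects for a rational system, or whether its choice converges.

In this paper, we answer this question for Gaussian noise, well-conditioned inputs and a growing FIR order (Assumptions 1 and 2).

- We give a necessary and sufficient condition for the tuned kernel pole to converge, and identify the limit. When the condition fails, GCV does not track the oracle hyperparameter, so the convergence theorem of Mu et al. (2018a) does not carry over.
- For the TC kernel and a simple, positive, strictly dominant pole, we find the exact order of convergence.
- We find the exact first-order error of GCV and of the oracle. With the DC kernel and a simple, strictly dominant pole, GCV cancels that pole and beats EB at first order.

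The last effect is related to the gap between GCV and marginal likelihood that Wahba (1985) found for splines and very smooth functions. Here the extra regularity arises because GCV moves the kernel pole onto the system pole.

Section 2 sets up the problem. Section 3 states the results and Section 4 proves them. Section 5 gives examples, and Section 6 concludes.

## 2. REGULARIZED FIR ESTIMATION OF RATIONAL SYSTEMS

### 2.1 Problem Statement

The data are generated by
$$y(t)=G_0(q)u(t)+v(t),\quad t=1,\dots,N,\qquad G_0(q)=\sum_{k\ge1}g_kq^{-k}.$$
We fit an FIR model of order $n$. Let $Y$ and $V$ stack the outputs and the noise, let $\Phi$ have rows $[u(t-1),\dots,u(t-n)]$, and let $\theta_0=[g_1,\dots,g_n]^T$.

**Assumption 1.** $G_0$ is real, rational and stable, with McMillan degree $p$. Its poles, repeated by multiplicity, satisfy $|\lambda_1|\ge\dots\ge|\lambda_p|$ and $r=|\lambda_1|>0$. If the DC kernel is used, then $p\ge2$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

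**Assumption 2.** The order $n=n(N)$ satisfies $n/\log N\to\infty$ and $n\le N^\beta$ for some $\beta<1/2$. The input is deterministic with $\sup_{t<N}|u(t)|=O(N)$. There are $a,b>0$ such that $aI\le\Phi^T\Phi/N\le bI$ for large $N$.

*Remark 1.* The input conditions hold almost surely for white Gaussian noise, started at $t=0$ and passed through a stable rational filter with no zeros on the unit circle. They exclude band-limited inputs. The DC kernel is degenerate for $p=1$, since the family then contains $\theta_0\theta_0^T$.

### 2.2 Regularized Least Squares

For a kernel matrix $P=P(\eta)$, put
$$Q=\Phi P\Phi^T+\sigma^2I,\qquad \widehat\theta^{\rm R}=P\Phi^TQ^{-1}Y,\qquad H=\Phi P\Phi^TQ^{-1}.$$
We measure performance by the squared error and by the MSE criterion of Mu et al. (2018a):
$$\mathrm{SE}(\eta)=\|\Phi(\widehat\theta^{\rm R}-\theta_0)\|^2,\qquad \mathrm{MSEy}(\eta)=\|(I-H)\Phi\theta_0\|^2+\sigma^2\operatorname{Tr}H^2+N\sigma^2 .$$

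### 2.3 Kernels and Their Poles

The kernels, each on its full domain $\Omega$, are
$$\begin{aligned}\text{DC}:\quad&P_{kj}=c\,\alpha^{(k+j)/2}\rho^{|k-j|},&&c\ge0,\ 0\le\alpha\le1,\ |\rho|\le1,\\ \text{TC}:\quad&P_{kj}=c\,\alpha^{\max(k,j)},&&c\ge0,\ 0\le\alpha\le1 .\end{aligned}$$
TC is the case $\rho=\sqrt\alpha$. Both kernels are covariances of first-order recursions (Carli et al., 2017; Chen, 2018):
$$P=L^{-1}\Lambda L^{-T},\qquad \Lambda_1=c\alpha,\qquad\Lambda_k=c(1-\rho^2)\alpha^k\quad(k\ge2).$$
Here $\Lambda=\operatorname{diag}(\Lambda_k)$, and $L$ is bidiagonal with $1$ on the diagonal and $-\mu$ below it, where $\mu=\rho\sqrt\alpha$. We call $\mu$ the *kernel pole*. For TC, $\mu=\alpha$.

## 3. HYPERPARAMETER ESTIMATION

With $\mathrm{RSS}=\|(I-H)Y\|^2$, the criteria are
$$\mathcal F_{\rm GCV}=\frac{\rm RSS}{(1-\operatorname{Tr}H/N)^2},\qquad\mathcal F_{\rm Sy}=\mathrm{RSS}+2\sigma^2\operatorname{Tr}H,\qquad\mathcal F_{\rm EB}=Y^TQ^{-1}Y+\log\det Q .$$
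Since $\Omega$ is not compact, a *minimizer* means any measurable choice whose criterion is within a fixed additive constant of the infimum. We write $\widehat\eta$ for a minimizer of GCV or of SURE; the results cover both. We write $\widehat\eta_{\rm EB}$ for a minimizer of $\mathcal F_{\rm EB}$, and call a minimizer of MSEy the *oracle*.

For an FIR system of fixed order with $\Phi^T\Phi/N\to\Sigma$, the limit found by Mu et al. (2018a) minimizes $\theta_0^TP^{-1}\Sigma^{-1}P^{-1}\theta_0-2\operatorname{Tr}(\Sigma^{-1}P^{-1})$. That limit depends on the input. The limits below depend only on the poles.

Let $\nu$ be the largest multiplicity among the poles of modulus $r$. Call a pole *leading* if it has modulus $r$ and multiplicity $\nu$.

**Condition 1.** There is exactly one distinct leading pole $\lambda$. If the TC kernel is used, then also $\lambda>0$.

Equivalently, $g_{k+1}/g_k$ has a finite limit $\lambda$, which is positive in the TC case. This equivalence is verified after Lemma 2.

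**Theorem 1.** *Let Assumptions 1 and 2 hold, and use the TC or DC kernel.*

*(a) If Condition 1 holds, then $\widehat\mu\to\lambda$ in probability. The oracle kernel pole also tends to $\lambda$.*

*(b) Otherwise, for every nonempty open interval $\mathcal I\subset(0,r)$,*
$$\liminf_{N\to\infty}\Pr(\widehat\mu\in\mathcal I)>0 .$$
*In particular, there is no deterministic sequence $\mu_N$ with $\widehat\mu-\mu_N\to0$ in probability.*

**Theorem 2.** *Let Assumptions 1 and 2 and Condition 1 hold, and use the TC kernel. Then $\widehat c=N^{-1/2+o_p(1)}$. If $\nu\ge2$, then $\widehat\alpha-r=O_p(1/\log N)$. If $\nu=1$, then*
$$r\log(1/r)-o_p(1)\ \le\ (r-\widehat\alpha)\frac{\log N}{\log\log N}\ \le\ O_p(1).$$

To describe the error, define
$$K(x)=\frac{\log N}{2\log(1/x)},\qquad r_*=\begin{cases}r&\text{for TC},\\ \max\{r^2,|\lambda_2|\}&\text{for DC}.\end{cases}$$

**Theorem 3.** *Under Assumptions 1 and 2,*
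$$\inf_{\eta\in\Omega}\mathrm{MSEy}(\eta)-N\sigma^2=(1+o(1))\sigma^2K(r_*),\qquad\mathrm{SE}(\widehat\eta)=(1+o_p(1))\sigma^2K(r_*).$$
*For the DC kernel with $|\lambda_2|<r$,*
$$|\widehat\mu-\lambda_1|\le N^{-\frac12\left(1-\frac{\log r}{\log r_*}\right)+o_p(1)} .$$
*If moreover $|\lambda_2|\le r^2$, then $(\widehat\alpha,\widehat\rho)\to(r^2,\operatorname{sign}\lambda_1)$ in probability.*

**Theorem 4.** *Under Assumptions 1 and 2, with the DC kernel, $\mathrm{SE}(\widehat\eta_{\rm EB})\ge(1-o_p(1))\sigma^2K(r)$. Hence*
$$\frac{\mathrm{SE}(\widehat\eta_{\rm EB})}{\mathrm{SE}(\widehat\eta)}\ge\frac{\log r_*}{\log r}-o_p(1).$$
*The constant exceeds $1$ if $|\lambda_2|<r$, and equals $2$ if $|\lambda_2|\le r^2$.*

*Remark 2.* The logarithmic order is classical for exponentially decaying responses (Goldenshluger, 1998). Least squares with order $k\le n$ has variance plus squared bias at least $\sigma^2k+aN\sum_{k<j\le n}g_j^2$, which is at least $(1-o(1))\sigma^2K(r)$. So when $|\lambda_2|<r$, the constant of GCV with the DC kernel is also below that of the best truncation order.

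## 4. PROOFS

We rescale so that $\sigma=1$. The neglected tail of the impulse response shifts $Y$ by a vector of norm $O(N^{3/2}\sum_{k>n}|g_k|)=o(1)$. This changes the law of $Y$ by $o(1)$ in total variation, so we may assume $Y=\Phi\theta_0+V$.

We also need perturbed systems, so we work with $Y=\Phi\theta+V$ for a general $\theta$. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve constants independent of $N$ and $\eta$, and $N$ is always large. A hat or a superscript $\circ$ denotes evaluation at $\widehat\eta$ or $\eta^\circ$.

### 4.1 The Bias

Put
$$X=\Phi L^{-1},\quad e=L\theta,\quad h=(I-H)\Phi\theta,\quad B=\|h\|^2,\quad R=B+\operatorname{Tr}H^2 .$$
Define the *cutoff* $m$ and a proxy $D$ for the bias by
$$m=\#\{k\le n:N\Lambda_k\ge1\},\qquad\omega_k=\frac1{1+N^2\Lambda_k^2},\qquad D=N\sum_{k\le n}\omega_ke_k^2 .$$
We have $\Lambda_{k+1}\le\alpha\Lambda_k$, with equality for $k\ge2$. Hence $\omega_k$ is nondecreasing, and for $1\le m<n$,
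$$\omega_k>\tfrac12\ \ (k>m),\qquad\omega_k\le\alpha^{2(m-k)}\ \ (k\le m),\qquad\omega_k\ge\tfrac12\alpha^{2(m+1-k)}\ \ (2\le k\le m+1).\tag1$$
Also,
$$\tfrac a4NI\le X^TX\le b\|L^{-1}\|^2NI,\qquad\|L^{-1}\|\le\min\{n,(1-\sqrt\alpha)^{-1}\}.\tag2$$
Thus the $k$th largest eigenvalue of $X\Lambda X^T$ is at least $aN\Lambda_k/4$, and so $m\lesssim\operatorname{Tr}H^2$.

Call a set of hyperparameters *regular* if on it $1\le m\le n/2$ and $\alpha\le\bar\alpha$ for a constant $\bar\alpha<1$.

**Lemma 1.** *For all $\theta$ and $\eta$, $D/\kappa\le B\le\kappa D$, where $\kappa=b\|L^{-1}\|^2+4/a$. In particular, $B\asymp D$ on regular sets.*

*Proof.* Coordinatewise minimization gives $D=\min_w\{N\|e-\Lambda w\|^2+\|w\|^2/N\}$. Since $I-H=Q^{-1}$,
$$(I-H)X\Lambda=HX(X^TX)^{-1},\qquad\text{so}\qquad\|(I-H)X\Lambda\|\le2/\sqrt{aN}.\tag3$$
For any $w$, $h=(I-H)X(e-\Lambda w)+(I-H)X\Lambda w$. Then (2), (3) and the Cauchy–Schwarz inequality give $B\le\kappa D$. Conversely, for $w=X^Th$ we have $h=X(e-\Lambda w)$, and (2) gives $D\le\kappa B$. ∎

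For $k\ge p$, write $g_k=\sum_\lambda\pi_\lambda(k)\lambda^k$, summing over the distinct nonzero poles. The polynomial $\pi_\lambda$ has degree one less than the multiplicity of $\lambda$. For $\theta=\theta_0$, put
$$\chi_\lambda(k)=\pi_\lambda(k)-(\mu/\lambda)\pi_\lambda(k-1),\qquad\bar e_k=\max_{1\le i\le p}|e_{k+i}|,\qquad f(k)=k^{\nu-1}r^k .$$

**Lemma 2.** *Let $\theta=\theta_0$. The following hold uniformly in $|\mu|\le1$.*

1. *$|e_{k+i}|\lesssim r^{i/2}\bar e_k$ for $k,i\ge1$.*
2. *For $k\ge p$ and each nonzero pole $\lambda$, we have $\bar e_k\gtrsim|\lambda|^k|\chi_\lambda(k)|$ and $\bar e_k\gtrsim|\lambda|^k|\lambda-\mu|$. If $\lambda$ is multiple, then also $\bar e_k\gtrsim|\lambda|^k/k$.*
3. *For $k\ge p$ and each leading pole $\lambda$, $\bar e_k\ge f(k)\left(|\lambda-\mu|/C-C/k\right)$.*

*Proof.* The sequence $(e_{k+i})_{i\ge1}$ satisfies the recursion of order $p$ with characteristic roots $\lambda_1,\dots,\lambda_p$. This gives part 1.

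For $k\ge p$, Taylor's formula gives
$$e_{k+i}=\sum_{\lambda,l}\frac{\lambda^k\chi_\lambda^{(l)}(k)}{l!}\,i^l\lambda^i .$$
The functions $i^l\lambda^i$ that occur are linearly independent on $\{1,\dots,p\}$. Hence $\bar e_k\gtrsim|\lambda|^k|\chi^{(l)}_\lambda(k)|$ for every $l$.

Let $d=\deg\pi_\lambda$. Then $\chi_\lambda^{(d)}=(1-\mu/\lambda)\pi_\lambda^{(d)}$. If $d\ge1$, then also
$$\chi_\lambda^{(d-1)}(k)=\pi_\lambda^{(d)}+(1-\mu/\lambda)\pi_\lambda^{(d-1)}(k-1),$$
so either $|\lambda-\mu|\gtrsim1/k$ or $|\chi_\lambda^{(d-1)}(k)|\gtrsim1$. This proves part 2. Part 3 follows from the leading term of $\chi_\lambda$. ∎

If $\lambda$ is the only leading pole, then clearly $g_{k+1}/g_k\to\lambda$. Conversely, if $g_{k+1}/g_k\to x$, then $|x|<1$ and $\bar e_k=o(f(k))$ for $\mu=x$. By part 3, every leading pole equals $x$. This verifies the equivalent form of Condition 1.

For $\theta=\theta_0$ and $1\le m\le n/2$, (1) gives
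$$D\gtrsim N\bar e_k^2\quad(m\le k\le n-p),\qquad D\gtrsim N\sum_{k=p}^m\alpha^{2(m-k)}\bar e_k^2 .\tag4$$

Call a sequence of vectors $\theta=\theta^{(N)}$ *admissible* if $\|\theta\|\lesssim1$, $\theta_k=g_k$ for $k\le p+1$, and
$$Ne_{m+i}^2\lesssim r^iD\qquad\text{whenever }1\le m\le n/2,\ i\ge1.\tag5$$
By Lemma 2 and (4), $\theta_0$ is admissible. Every admissible $\theta$ satisfies
$$D\gtrsim N\omega_2\ \text{ on }\Omega,\qquad\text{and hence}\qquad D\gtrsim N\alpha^{2m}\ \text{ if }1\le m<n.\tag6$$
Indeed, $\bar e_1=0$ would make $g_k$ geometric by Lemma 2. So for $p\ge2$, compactness in $\mu$ gives $\bar e_1\gtrsim1$. For TC with $p=1$, we have $\omega_1\ge\alpha^2(1-\alpha)^2\omega_2$, and therefore
$$D\ge Ng_1^2\omega_2\{\alpha^2(1-\alpha)^2+(\lambda_1-\alpha)^2\}\gtrsim N\omega_2 .$$

### 4.2 The Random Part of the Criterion

We compare the criterion with the random walk familiar from order selection (Shibata, 1976; Woodroofe, 1982).

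Let $\psi_1,\dots,\psi_n$ be the Gram–Schmidt orthonormalization of the columns of $\Phi$. Let $\Pi_k$ project onto the first $k$ of them, and put $E=H-\Pi_m$. Extend $z_j=\psi_j^TV$ to an i.i.d. standard normal sequence indexed by $\mathbb Z$. For $\tau\in(0,1)$, define
$$S_m=\sum_{j=1}^m(2-z_j^2),\qquad Z_m=1+\sum_{j\in\mathbb Z}\tau^{|j-m|}|z_j|,\qquad U=\mathcal F_{\rm Sy}-\|V\|^2 .$$

**Lemma 3.** *On a regular set, for some $\tau<1$, we have $\|EV\|\lesssim Z_m$, and both $\operatorname{Tr}H$ and $\operatorname{Tr}H^2$ equal $m+O(1)$. If $\theta$ is admissible, then also*
$$|U-B-S_m|\le B/2+CZ_m^2 .\tag7$$

*Proof.* Put $\tau_0=\max\{\sqrt{\bar\alpha},\sqrt r\}$ and choose $\tau^2\in(\tau_0,1)$.

Suppose a vector $\zeta$ satisfies $\|\Phi\zeta\|\le T$ and $|(L\zeta)_{m+i}|\lesssim\tau_0^iT/\sqrt N$ for $i\ge1$. The recursion $\zeta_k=\mu\zeta_{k-1}+(L\zeta)_k$ gives $|\zeta_{m+i}|\lesssim\tau^{2i}T/\sqrt N$. Since $\psi_j$ is orthogonal to the first $j-1$ columns of $\Phi$,
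$$|\psi_j^T\Phi\zeta|\lesssim\tau^{2(j-m)}T\qquad(j>m).\tag8$$

For a unit vector $y$, $Hy=\Phi\zeta$ with $L\zeta=\Lambda X^T(I-H)y$. As $N\Lambda_{m+i}\le\alpha^{i-1}$, (8) applies with $T=1$. Thus $\|E\psi_j\|=\|H\psi_j\|\lesssim\tau^{2(j-m)}$ for $j>m$.

For $j\le m$, write $\psi_j=\Phi\zeta$. Then $L\zeta$ is supported on the first $j+1$ lags and has norm $O(N^{-1/2})$. Lemma 1, applied to $\zeta$, gives $\|E\psi_j\|^2=\|(I-H)\psi_j\|^2\lesssim\omega_{j+1}$.

By (1) and the symmetry of $E$, we conclude that for all $i,j\le n$,
$$\|E\psi_j\|\lesssim\tau^{2|j-m|},\qquad|\psi_i^TE\psi_j|\lesssim\tau^{|i-m|+|j-m|}.$$
Since $E=\Pi_nE\Pi_n$, this proves the first assertions. It also gives $|V^T(I-\Pi_m)EV|\lesssim Z_m^2$.

Finally, $h=\Phi\zeta$ with $L\zeta=e-\Lambda X^Th$. By (5) and Lemma 1, (8) applies with $T=\sqrt B$. Hence $|h^T(I-\Pi_m)V|\lesssim\sqrt B\,Z_m$. Expanding $\mathrm{RSS}=\|h+(I-\Pi_m)V-EV\|^2$ gives $|U-B-S_m|\lesssim\sqrt B\,Z_m+Z_m^2$, which implies (7). ∎

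A cruder bound holds on all of $\Omega$.

**Lemma 4.** *Let $\|\theta\|\lesssim1$. With probability tending to one, simultaneously for all $\eta\in\Omega$, each of*
$$|h^TV|,\qquad|h^THV|,\qquad|V^THV-\operatorname{Tr}H|,\qquad|V^TH^2V-\operatorname{Tr}H^2|$$
*is at most $C(\sqrt{R\log N}+\log N)$.*

*Proof.* Regard $H$ as a function of $\mu\in[-1,1]$ and of the free variables $t_k=\Lambda_k/(1+\Lambda_k)\in[0,1)$. We have $dH=(I-H)\,dQ\,(I-H)$. With $X_k$ the $k$th column of $X$, (2) and (3) give
$$\|\partial H/\partial t_k\|=(1+\Lambda_k)^2\|(I-H)X_k\|^2\lesssim N^2,\qquad\|\partial H/\partial\mu\|\lesssim\|\partial X/\partial\mu\|/\sqrt N\lesssim n^2 .$$

Partition $\Omega$ by the integer parts of $N^5\mu,N^5t_1,\dots,N^5t_n$. Within a class, $H$ varies by $O(N^{-2})$ in norm. On the event $\|V\|^2\le2N$, the four quantities and $R$ therefore vary by $O(1/N)$.

If $\Lambda_2>0$, the integer parts for $k\ge2$ are determined by the position of $(\log(c(1-\rho^2)),\log\alpha)$ relative to at most $nN^5$ lines in the plane. If $\Lambda_2=0$, they all vanish. So there are at most $N^C$ classes.

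For symmetric $0\le A\le I$, Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\{|V^TAV-\operatorname{Tr}A|>2\sqrt{t\operatorname{Tr}A^2}+2t\}\le2e^{-t}.$$
Apply this and the Gaussian tail bound to one point of each class, with $t$ a large multiple of $\log N$. A union bound completes the proof. ∎

Call a deterministic sequence $\eta^\circ$ a *reference* if $\alpha^\circ$ is bounded away from $1$, $1\le m^\circ\lesssim\log N$ and $D^\circ\lesssim1$. Given $0<\alpha<1$ and $|\rho|<1$, any cutoff $m$ is obtained by choosing $c$ with $N\Lambda_m=1$. We therefore specify references by $(\alpha^\circ,\mu^\circ,m^\circ)$.

**Lemma 5.** *Let $\theta$ be admissible and $\eta^\circ$ a reference. With probability tending to one, $\widehat\eta$ lies in a regular set and*
$$\widehat B+(\widehat m-m^\circ)_+\le3(m^\circ-\widehat m)_++\xi .\tag9$$
*Suppose also that $F>0$ satisfies $x^iF(k)\le F(k+i)\lesssim r^{i/2}F(k)$ for some $x\in(0,1)$ and all $k\ge1$, $i\ge0$. Then, on the same event,*
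$$\widehat D/F(\widehat m)^2\le\xi'/F(m^\circ)^2 .\tag{10}$$
*Here $\xi,\xi'$ are finite random variables. Their laws do not depend on $N$, and depend on $\theta,\eta^\circ,F$ only through the constants in the hypotheses. The oracle satisfies the same bounds with constant $\xi,\xi'$.*

*Proof.* We have $\mathrm{RSS}^\circ=\|(I-\Pi_n)V\|^2+O_p(n)=N+O_p(\sqrt N)$. A GCV minimizer therefore satisfies
$$\widehat{\mathrm{RSS}}\le\mathrm{RSS}^\circ\Big(\frac{N-\operatorname{Tr}\widehat H}{N-\operatorname{Tr}H^\circ}\Big)^2+C=\mathrm{RSS}^\circ-2\operatorname{Tr}(\widehat H-H^\circ)+C+O_p(n/\sqrt N).$$
So for both GCV and SURE, $\widehat U\le U^\circ+C$ with probability tending to one. Next,
$$U-R=2h^T(I-H)V-2(V^THV-\operatorname{Tr}H)+(V^TH^2V-\operatorname{Tr}H^2).$$
Lemmas 1 and 3 give $R^\circ\lesssim\log N$. Lemma 4 then gives $\widehat R\lesssim\log N$ with probability tending to one.

The points with $R\lesssim\log N$ form a regular set. First, $m\lesssim\operatorname{Tr}H^2\lesssim\log N$. Second, (6) and Lemma 1 give $N\omega_2\lesssim n^2\log N$, so $N\Lambda_2\ge N^\varepsilon$ for some $\varepsilon>0$. Thus $m\ge2$ and $1>N\Lambda_{m+1}\ge N^\varepsilon\alpha^{m-1}$, which bounds $\alpha$ away from $1$.

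Extend $S_m$ to $m\in\mathbb Z$ by its increments. With $C$ from (7), put
$$\xi_0=\sup_{m\in\mathbb Z}\big\{|S_m-S_{m^\circ}-(m-m^\circ)|+CZ_m^2-|m-m^\circ|/2\big\}.$$
This is finite by the strong law and the Borel–Cantelli lemma. By stationarity, its law does not depend on $m^\circ$. Applying (7) to both sides of $\widehat U\le U^\circ+C$ gives (9) with $\xi=4\xi_0+C$. For the oracle, (9) follows from $R\le R^\circ+C$ and $R=B+m+O(1)$.

To prove (10), let $i=m^\circ-\widehat m$. If $i\ge0$, then $\widehat DF(m^\circ)^2/F(\widehat m)^2\lesssim(3i+\xi)r^i\lesssim1+\xi$. If $i<0$, then $|i|\le\xi$, and the same ratio is $\lesssim\xi x^{-2\xi}$. ∎

### 4.3 Proof of Theorem 3

*Upper bound on the cutoff.* Fix $r_*<\alpha^\circ<x<1$ and let $m^\circ=\lceil K(x)\rceil$. For DC with $|\lambda_2|<r$, take $\mu^\circ=\lambda_1$. This is allowed because $\lambda_1$ is real and $\lambda_1^2<\alpha^\circ$, and it removes the mode $\lambda_1^k$ from $e$. In all other cases take $\mu^\circ=\alpha^\circ$.

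Then $|e_k|\lesssim(\alpha^\circ)^k$, and (1) gives $D^\circ\lesssim Nm^\circ(\alpha^\circ)^{2m^\circ}\to0$. By Lemma 5,
$$\widehat m\le K(x)+O_p(1),\qquad\widehat B\le3(K(x)-\widehat m)_++O_p(1).\tag{11}$$

*Lower bound on the cutoff.* We claim that every sequence in a regular set with $D\lesssim\log N$ has $m\ge(1-o(1))K(r_*)$. Pass to a subsequence along which $(\alpha,\mu)\to(\alpha_\infty,\mu_\infty)$.

Suppose a nonzero pole $\lambda$ is multiple or differs from $\mu_\infty$. Lemma 2 and (4) give $N|\lambda|^{2k}/k^2\lesssim\log N$ for $k=\max\{m,p\}$. Hence $m\ge(1-o(1))K(|\lambda|)$. This proves the claim unless $\lambda_1$ is simple and equals $\mu_\infty$.

In that case $\alpha_\infty=r$ for TC and $\alpha_\infty\ge r^2$ for DC, and (6) gives $m\ge(1-o(1))K(\alpha_\infty)$. For DC, the previous paragraph also applies to $\lambda_2$ if it is nonzero. The claim follows.

*The error.* Letting $x\downarrow r_*$ in (11), we obtain
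$$\widehat m=(1+o_p(1))K(r_*),\qquad\widehat B=o_p(\log N).\tag{12}$$
The oracle obeys the same relations, and $R=B+m+O(1)$ gives its MSE. For the squared error, use
$$\Phi(\widehat\theta^{\rm R}-\theta_0)=\Pi_mV+EV-h.\tag{13}$$
The $Z_m$ have bounded fourth moments, so $\max_{1\le m\le C\log N}Z_m=o_p(\sqrt{\log N})$. By the strong law, $\|\Pi_{\widehat m}V\|^2/\widehat m\to1$ in probability. With (12) and Lemma 3, this gives $\mathrm{SE}(\widehat\eta)$.

*The hyperparameter.* Lemma 2 and (4) give $Nr^{2\widehat m}|\widehat\mu-\lambda_1|^2=O_p(\log N)$, and (12) yields the stated rate. By (6) and (12), $\widehat\alpha\le r_*+o_p(1)$. If $r_*=r^2$, the last assertion follows from $\widehat\alpha\ge\widehat\mu^2$. ∎

### 4.4 Proof of Theorem 2

Here $\lambda=r$. Write $\alpha=re^{-\delta}$. We first show that on a regular set, for large $m$,
$$D\gtrsim Nf(m)^2\min\{|\delta|,1\}\qquad\text{if }|\delta|\ge1/m.\tag{14}$$
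By (4) and Lemma 2,
$$D\gtrsim Nr^{2m}\sum_{k=p}^me^{-2\delta(m-k)}\chi_r(k)^2,\qquad\chi_r(k)=\pi_r(k)-e^{-\delta}\pi_r(k-1).$$

Suppose $\delta\ge1/m$, and put $\delta'=\min\{\delta,1\}$. For large $k$, $|\chi_r(k)|\ge(1-e^{-\delta})|\pi_r(k)|$. At least $1/(2\delta')$ lags satisfy $0\le m-k\le1/(2\delta')$, and each contributes $\gtrsim\delta'^2m^{2\nu-2}$ to the sum.

Suppose $\delta\le-1/m$. The weights are then at least $1$, and the leading coefficient of $\chi_r$ has modulus $\gtrsim|\delta|$. At least half of the lags lie at distance $\gtrsim m$ from all its roots. So the sum is $\gtrsim\delta^2m^{2\nu-1}\ge|\delta|m^{2\nu-2}$. This proves (14).

We now construct a reference.

- If $\nu=1$, put $\gamma_m=(\log m)/m$ and $\delta=\gamma_m/2$. Then $|e_k|\lesssim\delta r^k+r_1^k$ for some $r_1<r$. By (1), $D\lesssim Nr^{2m}(\delta+e^{-2\delta m})$.
- If $\nu\ge2$, put $\gamma_m=1/m$ and $\delta=0$. Then $|e_k|\lesssim k^{\nu-2}r^k$. By (1), $D\lesssim Nr^{2m}m^{2\nu-3}$.

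In both cases $D\lesssim Nf(m)^2\gamma_m$. Let $m^\circ$ be the least $m\ge2$ with $Nf(m)^2\gamma_m\le1$. Then $m^\circ\sim K(r)$ and $Nf(m^\circ)^2\gamma_{m^\circ}\asymp1$. By (10) with $F=f$,
$$\frac{\widehat D}{Nf(\widehat m)^2}=O_p(\gamma_{m^\circ}).\tag{15}$$
With (12) and (14), this gives $\widehat\delta=O_p(\gamma_{m^\circ})$, which proves both upper bounds.

If $\nu=1$, then (6) and (15) give $e^{-2\widehat\delta\widehat m}=O_p(\gamma_{m^\circ})$. Thus $2\widehat\delta\widehat m\ge(1-o_p(1))\log\log N$, and (12) gives the lower bound.

Finally, $1\le N\widehat c(1-\widehat\alpha)\widehat\alpha^{\widehat m}<1/\widehat\alpha$ and $\widehat\alpha^{\widehat m}=N^{-1/2+o_p(1)}$. This gives $\widehat c$. ∎

### 4.5 Proof of Theorem 1

*(a)* For TC, this follows from Theorem 2. For DC, take $\mu^\circ=\lambda$ and fix $\alpha^\circ\in(r^2,r)$. Then $|e_k|\lesssim f(k)/k$, so $D\lesssim Nf(m)^2/m^2$ by (1). As above, (15) holds with $\gamma_m=m^{-2}$. Part 3 of Lemma 2, (4) and (12) give $\widehat\mu-\lambda=O_p(1/\log N)$. By the last sentence of Lemma 5, both arguments also apply to the oracle.

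*(b)* The idea is to replace the part of the impulse response near the noise level by a geometric tail with ratio $x$. GCV then selects $\widehat\mu\approx x$, yet the modified system cannot be reliably distinguished from the true one.

Since Condition 1 fails, every allowed $\mu$ is at distance $\gtrsim1$ from some leading pole. By Lemma 2, there is $k_1$ such that, for $\theta_0$ and uniformly in $\mu$,
$$\bar e_k\gtrsim f(k)\qquad(k\ge k_1).\tag{16}$$

Fix $x\in\mathcal I$ and a large integer $j$, and put $\gamma_j=(\log j)/j$. Constants below may depend on $x$ but not on $j$, and $N$ is large given $j$. Let $s$ be the least positive integer with $Nf(s)^2x^{2j}\gamma_j\le1$. Then $s\sim K(r)$ and
$$A:=Nf(s)^2\asymp x^{-2j}/\gamma_j .$$
Define
$$F(k)=\begin{cases}f(k),&k\le s,\\ f(s)x^{k-s},&k>s,\end{cases}\qquad\qquad\theta_k=\begin{cases}g_k,&k\le s,\\ F(k),&k>s.\end{cases}$$
This $F$ meets the hypothesis of (10). For this $\theta$, we have $|e_k|\lesssim F(k)$ for all $k$, and $e_k=(x-\mu)F(k-1)$ for $k\ge s+2$.

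We claim that $\theta$ is admissible and that
$$D\gtrsim N(x-\mu)^2F(m)^2\qquad(1\le m\le n/2).\tag{17}$$
If $m\le s-p$, apply (16) at $k=\max\{m,k_1\}$, which involves only unmodified coefficients. It gives $D\gtrsim NF(m)^2$, and hence (5) and (17).

If $m>s-p$, let $k=\max\{m+1,s+2\}\le m+p+1$. Then $D\ge Ne_k^2/2$ gives (17). Also $Ne_{m+i}^2\le2D$ for all $i\ge1$, and $e$ is geometric with ratio $x$ from lag $k$ on. This gives (5).

As a reference, take $\alpha^\circ=\mu^\circ=xe^{-\delta}$ with $\delta=\gamma_j/2$, and $m^\circ=s+j$. This point belongs to both kernel families. Since $f(k)\le f(s)r^{k-s}$ for $k\le s$ and $\alpha^\circ\le x<r$, the lags $k\le s+1$ contribute $\lesssim A(\alpha^\circ)^{2j}=Ax^{2j}/j$ to $D^\circ$. The other lags contribute $\lesssim Ax^{2j}\delta$. Hence
$$D^\circ\lesssim1,\qquad NF(m^\circ)^2=Ax^{2j}\asymp1/\gamma_j .$$

By (10) and (17), under $\theta$ we have $(\widehat\mu-x)^2\lesssim\xi'\gamma_j$ with probability tending to one. The law of $\xi'$ does not depend on $j$. We can therefore fix $j$ so that $\Pr_\theta(\widehat\mu\in\mathcal I)\ge1/2$ for all large $N$.

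We finish with the standard Gaussian change of measure. The likelihood ratio of $\theta$ to $\theta_0$ has second moment $\exp\|\Phi(\theta-\theta_0)\|^2\le e^{CA}$ under $\theta_0$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_{\theta_0}(\widehat\mu\in\mathcal I)\ge\tfrac14e^{-CA}.$$
Since $A$ is bounded in $N$, the proof is complete. ∎

### 4.6 Proof of Theorem 4

Let $M=\theta_0^T\Phi^TQ^{-1}\Phi\theta_0$ and $J=\log\det Q-\operatorname{Tr}H$. Then
$$\mathcal F_{\rm EB}-\|V\|^2=M+J+2h^TV-(V^THV-\operatorname{Tr}H).$$
We have $B\le M$. Also $\operatorname{Tr}H^2\le2J$, because $-\log(1-t)-t\ge t^2/2$ on $[0,1)$.

Take $c=1$, $\rho=0$ and $\alpha=x^2$ with $r<x<1$. At this point,
$$Y^TQ^{-1}Y\le\|V\|^2+\theta_0^TP^{-1}\theta_0\le\|V\|^2+C,$$
$$\log\det Q\le\sum_{k\ge1}\log(1+bNx^{2k})=\tfrac12K(x)\log N+O(\log N).$$
From now on, everything is evaluated at $\widehat\eta_{\rm EB}$, and bounds hold with probability tending to one. Using Lemma 4 and letting $x\downarrow r$, we get
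$$M+J\le(\tfrac12+o_p(1))K(r)\log N.\tag{18}$$

By (2) and $\bar e_1\gtrsim1$,
$$M=e^T\big(\Lambda+(X^TX)^{-1}\big)^{-1}e\gtrsim(\Lambda_2+1/N)^{-1}.$$
Hence $\Lambda_2\gtrsim1/\log^2N$. The numbers $\log(N\Lambda_k)$, $2\le k\le m$, form a nonnegative arithmetic progression. The eigenvalue bound after (2) therefore gives
$$J\ge\sum_{k=2}^m\{\log(N\Lambda_k)-C\}\ge(m-1)\{\tfrac12\log(N\Lambda_2)-C\}.$$
By (18), $m\le(1+o_p(1))K(r)$. Since $N\Lambda_{m+1}<1$, we also have $N\alpha^m\lesssim\log^2N$. So $\widehat\eta_{\rm EB}$ lies in a regular set.

Now fix $x\in(0,r)$. If $\alpha\ge x^2$, then $Nx^{2m}\lesssim\log^2N$. If $\alpha<x^2$, then $|\mu|<x$, and Lemmas 1 and 2 with (4) give $Nr^{2\max\{m,p\}}\lesssim B\le M\lesssim\log^2N$. Letting $x\uparrow r$, we conclude that $m=(1+o_p(1))K(r)$.

Fix $\varepsilon\in(0,1)$, and put $j=\lfloor(1-\varepsilon)K(r)\rfloor$ and $w=X^Th$. Then $w^T\Lambda w\le h^TQh=M$. If $\zeta$ is supported on the first $j$ lags and $\|\Phi\zeta\|=1$, then
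$$|h^T\Phi\zeta|^2=|w^TL\zeta|^2\le\frac{M\|L\zeta\|^2}{\Lambda_{j+1}}\lesssim M\alpha^{m-j-1}=o_p(1).$$
Thus $\|\Pi_jh\|=o_p(1)$. Applying $\Pi_j$ to (13) and using Lemma 3,
$$\sqrt{\mathrm{SE}(\widehat\eta_{\rm EB})}\ge\|\Pi_jV\|-o_p(\sqrt{\log N}).$$
Since $\|\Pi_jV\|^2/j\to1$ in probability and $\varepsilon$ is arbitrary, the first assertion follows. The second follows from Theorem 3. ∎

## 5. EXAMPLES AND FINDINGS

Table 1 evaluates the theorems for five second-order systems with $r=0.9$. The entries are computed from the formulas, not simulated.

| Poles | Limit of $\widehat\alpha$, TC | Limit of $\widehat\mu$, DC | GCV error, TC | GCV error, DC | EB error, DC |
|---|---|---|---|---|---|
| $0.9,\ 0.5$ | $0.9$ | $0.9$ | 4.75 | 2.37 | ≥ 4.75 |
| $0.9,\ 0.85$ | $0.9$ | $0.9$ | 4.75 | 3.08 | ≥ 4.75 |
| $0.9,\ 0.9$ | $0.9$ | $0.9$ | 4.75 | 4.75 | ≥ 4.75 |
| $-0.9,\ 0.5$ | none | $-0.9$ | 4.75 | 2.37 | ≥ 4.75 |
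| $0.9e^{\pm i}$ | none | none | 4.75 | 4.75 | ≥ 4.75 |

Table 1. Deterministic limits of the kernel pole, and rounded asymptotic values of $\mathrm{SE}/(\sigma^2\log N)$.

Firstly, an accurate model does not require a convergent hyperparameter. In the last row the kernel pole stays random, yet the error matches that of the oracle to first order.

Secondly, the tuned kernel need not be a plausible prior. In the first row, the TC variances $\widehat c\,\widehat\alpha^k$ decay roughly like $r^k$, while $g_k^2$ decays like $r^{2k}$. Moreover, $\widehat c\to0$.

Lastly, the proofs show why EB loses. GCV cancels the dominant mode and lets the variances $\Lambda_k$, $k\ge2$, tend to zero polynomially in $N$. EB must keep $\Lambda_2\gtrsim1/\log^2N$ to explain the first few coefficients, so it leaves more lags unregularized.

## 6. CONCLUSION

Under Assumptions 1 and 2, we determined when the TC or DC kernel pole tuned by GCV or SURE has a deterministic limit, and showed that this limit is the leading pole of the system. We also obtained the exact first-order error. With the DC kernel and a simple, strictly dominant pole, it is strictly smaller than that of EB. The distribution of the kernel pole in the non-convergent case, non-Gaussian noise and band-limited inputs are not treated here.
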